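# Smoothing the empirical ROC curve without harm: finite-sample domination with asymptotically optimal gains

Claude

*Autonomous unpublished manuscript*

**Abstract** Call an estimator of the receiver operating characteristic (ROC) curve *safe* if its mean integrated squared error does not exceed that of the empirical ROC curve for any pair of continuous distributions. We construct a continuous rank estimator that is safe whenever the healthy sample has at least three members. Its gain over the empirical curve is asymptotically the largest possible in two senses. On every Sobolev ball of integer order at least two, it adaptively attains the exact minimax gain among all estimators, provided that neither sample size exceeds the square of the other. In the binormal model, with proportional sample sizes, it reduces the leading term of the error by the largest amount that a safe estimator can achieve locally uniformly. This amount is the value of a Gaussian shrinkage problem. The construction is theoretical, and the sample sizes at which its shrinkage steps begin are not explicit.

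**Keywords** ROC curve · Inadmissibility · Stein effect · Second-order minimax estimation · Binormal model

## 1 Introduction

A diagnostic test gives a score $X$ in a healthy subject and a score $Y$ in a diseased one, and it is positive above a cutoff. Let $X$ and $Y$ have continuous distribution functions $F$ and $G$. As the cutoff moves, the false and true positive rates trace the ROC curve
$$R(t)=1-G(F^{-1}(1-t)).$$
Given independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, the standard estimator is the empirical curve
$$R_{m,n}(t)=1-G_n(F_m^{-1}(1-t)),$$
whose asymptotic theory is due to Hsieh and Turnbull (1996). Put $N=\min\{m,n\}$ and $\tau^2=1/m+1/n$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. The *gain* of an estimator $S$ is its reduction in mean integrated squared error (MISE),
$$\Delta(S)=E\|R_{m,n}-R\|^2-E\|S-R\|^2 .$$
We call $S$ *safe* if $\Delta(S)\ge0$ for all continuous $F,G$. For a class $\mathcal C$ of curves, $\Delta(S,\mathcal C)$ is the infimum of $\Delta(S)$ over all continuous $F,G$ with $R\in\mathcal C$.

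Many improvements of $R_{m,n}$ have been proposed. Under smoothness assumptions, well tuned second-order kernel estimators gain an amount of order $N^{-4/3}$ (Lloyd 1998; Lloyd and Yong 1999; Hall and Hyndman 2003). Rufibach (2012) used log-concavity instead. Semiparametric methods aim at a gain of order $N^{-1}$ by fitting a binormal curve
$$R_\theta(t)=\Phi(\theta_1+\theta_2\Phi^{-1}(t)),\qquad \theta\in\Theta=\mathbb R\times(0,\infty)$$
(Zou and Hall 2000; Cai and Moskowitz 2004). All these methods can do harm when their assumptions fail.

Jokiel-Rokita and Pulit (2013) took a more cautious route and smoothed only between neighbouring order statistics. Their estimator beat $R_{m,n}$ in all their simulations, but the advantage faded quickly. For normal samples it fell from 22% at $m=n=20$ to 4% at $m=n=125$, where the kernel estimator still gained 20%. Their estimator is also not exactly safe, since it is strictly increasing and $R_{m,n}$ has zero risk for a perfect test. They closed by proposing a comparison with the semiparametric methods. This suggests the question we study: how much of the kernel gain, and of the semiparametric gain, can a safe estimator have?

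For a single distribution function the answer is none, because the empirical distribution function is admissible under integrated squared error in the class of all distributions (Cohen and Kuo 1985). The Mann–Whitney estimator of the area under the curve is admissible too (Yu and Govindarajulu 1995). We show that the curve itself behaves differently. One estimator has all three of the following properties.

1. It is safe for all $m\ge3$ and $n\ge1$.
2. If $N\to\infty$ with $\max\{m,n\}\le N^2$, it attains the exact minimax gain on every Sobolev ball of integer order $\beta\ge2$. Safety costs nothing here.
3. If $N\to\infty$ and $m/(m+n)\to\lambda\in(0,1)$, it gains at least $(\kappa(\theta,\lambda)+o(1))\tau^2$ at binormal curves tending to $R_\theta$, where $\kappa>0$ is defined in (8). No safe estimator does better locally uniformly.

The idea is that smoothing at the scale of the spacings gives a tiny gain at *every* nonconstant curve. That reserve pays for the rare failures of much stronger shrinkage.

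Several ingredients are borrowed. The second-order minimax problem and its least favourable prior follow the one-sample theory of Golubev and Levit (1996a,b). Blockwise Stein shrinkage is as in Cavalier and Tsybakov (2001), and Dalalyan (2007) used it for second-order efficiency. Doing well on a submodel under a bound on the maximal risk goes back to Hodges and Lehmann (1952) and Bickel (1984).

In Sect. 2 we construct the estimator and bound its gain from below. In Sect. 3 we prove the matching upper bounds. Section 4 discusses limitations and open questions.

## 2 Safe smoothed ROC curve

Let $m\ge3$, $\ell=1+\lfloor\log^2N\rfloor$ and $e=R_{m,n}-R$. The variables $\xi_i=1-F(X_i)$ are uniform, and the variables $\eta_j=1-F(Y_j)$ have distribution function $R$ on $[0,1)$. If $H_n$ is the empirical distribution function of the $\eta_j$, then almost surely
$$R_{m,n}(t)=H_n(Q_t),\qquad Q_t=\xi_{(\lfloor mt\rfloor+1):m},\quad 0\le t<1. \tag{1}$$
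We shall add three corrections $g_0,g_1,g_2$ to $R_{m,n}$. Every choice made below depends on the data only through the ranks, so measurability is automatic.

The first correction is a rank analogue of the smoothing of Jokiel-Rokita and Pulit. For $1\le k<m$ let $p_k$ be the jump of $R_{m,n}$ at $k/m$, and put
$$\omega_k=\frac{2k(m-k)}{m^3}\le\frac1{2m},\qquad \sigma(x)=\tfrac12(1-x^\gamma)_+,\qquad \gamma=\frac1{112(1+\ell)} .$$
With $\operatorname{sign}0=1$, define
$$g_0(t)=-\sum_{k=1}^{m-1}p_k\operatorname{sign}(t-k/m)\,\sigma(|t-k/m|/\omega_k).$$
Then $R_{m,n}+g_0$ is continuous on $[0,1)$ and extends continuously to $1$. Let
$$q=P(X_1>Y_1>X_2)=\int u(1-u)\,dR(u).$$
This number vanishes exactly when $R$ is constant on $(0,1)$.

**Lemma 1** *There is an absolute constant $c_0>0$ such that, for all $m\ge3$, $n\ge1$ and continuous $F,G$,*
$$E\big[2\langle e,g_0\rangle+(1+\ell)\|g_0\|^2\big]\le-\frac{c_0\,q}{\ell mn}.$$

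*Proof* Let $\bar\sigma=\int_0^1\sigma\ge\gamma/4$ and $r_k=\int(1-2|mu-k|)_+\,dR(u)$. We have $\int_0^1\sigma^2\le\gamma\bar\sigma$, and $\int_x^1\sigma\le\bar\sigma(1-x)$ because $\sigma$ decreases. Pairing the points $k/m\pm s$ therefore gives
$$\|g_0\|^2\le2\gamma\bar\sigma\sum_k\omega_kp_k^2,\qquad \langle e,g_0\rangle\le-\bar\sigma\sum_k\omega_k(p_k^2-p_kr_k). \tag{2}$$
Put $T=\sum\omega_kEp_k^2$ and $D_k=E(p_k\mid\xi)=R(\xi_{(k+1):m})-R(\xi_{k:m})$.

First we bound $ED_k$. Let $l=m-k$ and
$$\psi=\frac{k+1}{k}\,\xi_{k:m}+\frac{l+1}{l}\,(1-\xi_{(k+1):m})-1 .$$
Given that exactly $k$ of the $\xi_i$ lie below a fixed $u$, the mean of $\psi$ is $u+(1-u)-1=0$. Hence $E\psi D_k=0$. The Cauchy–Schwarz inequality applied to $ED_k=E[D_k(1-c\psi)]$, with the best constant $c$, gives
$$(ED_k)^2\le\Big(1-\frac{(E\psi)^2}{E\psi^2}\Big)ED_k^2 .$$
From the moments of the Dirichlet$(k,1,l)$ distribution,
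$$\frac{(E\psi)^2}{E\psi^2}=\frac{m+2}{(m+1)(2+1/k+1/l)}.$$
This equals $5/14$ for $m=3$. It is always at least $1/3$, since $1/k+1/l\le m/(m-1)$.

Next we bound $r_k$. For $u\le v$,
$$\sum_k k(m-k)\binom mk u^k(1-v)^{m-k}=m(m-1)u(1-v)(1-v+u)^{m-2}. \tag{3}$$
The double integral of the symmetrized left side against $dR\,dR$ is $\sum k(m-k)ED_k^2$. If $u=(j+x)/m$ and $v=(j+y)/m$, with $1\le j<m$ and $|x|,|y|<1/2$, the right side is at least
$$\tfrac{m-1}m\,j(m-j)(1-|x|)(1-|y|)\exp(-|x|-|y|)\ge\tfrac{m-1}m\,j(m-j)(1-2|x|)(1-2|y|).$$
Thus $\sum\omega_kr_k^2\le\frac m{m-1}T$.

Since $\frac9{14}\cdot\frac32=\frac{27}{28}$ and $\frac23\cdot\frac m{m-1}\le\frac89$ for $m\ge4$, the two bounds give
$$\sum_k\omega_kr_kEp_k\le\sqrt{27/28}\;T\le\tfrac{55}{56}T .$$
By (2), the expectation in the lemma is at most $-\bar\sigma T/56$. Finally, $p_k^2\ge p_k/n$ and (3) with $u=v$ give $T\ge q/(mn)$. □

The other two corrections are set to zero unless $N\ge N_0$ and $\max\{m,n\}\le N^2$, where $N_0$ is a sufficiently large constant. We assume these conditions until Theorem 1. The symbol $\tilde O(x)$ denotes a quantity bounded by $C\ell^Cx$, with $C$ independent of $F,G,m,n$. Put
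$$M=\lceil N^{0.96}\rceil,\qquad h=N^{-0.47},\qquad\delta=N^{-0.7}.$$
The first $M$ observations of each sample form the *pilot*. Its empirical ROC curve is $\tilde R$.

Let $\alpha_1$ be the empirical distribution function of the $\xi_i$ minus the identity. Write $H_n-R=\alpha_2\circ R$, where $\alpha_2$ is the same process for a uniform sample of size $n$. Let $\tilde\alpha_i$ be the pilot versions. Let $\alpha_i^\circ$ be the full-sample versions with the pilot replaced by an independent copy. By Bernstein's inequality on a grid, any such process based on $r$ observations satisfies
$$|\alpha(u)-\alpha(v)|\le\ell\big(\sqrt{|u-v|/r}+1/r\big)\quad\text{for all }u,v, \tag{4}$$
outside an event of probability $\exp(-c\ell)$.

By Komlós et al. (1975), on a suitable probability space there is a Brownian bridge $\mathbb B$ with
$$P\big(\|\alpha-\mathbb B/\sqrt r\|_\infty>(C\log r+x)/r\big)\le C\exp(-cx).$$
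Choose independent bridges $\mathbb B_i(t)=\mathbb W_i(t)-t\mathbb W_i(1)$ for the $\alpha_i$. Choose bridges $\mathbb B_i^\circ$ for the $\alpha_i^\circ$, independent of each other and of the pilot.

Let $\Omega$ be the event that (4) holds for all these processes and for the copy of the pilot, that the four approximations have error at most $\ell/r$, and that $|\mathbb W_i(1)|\le\ell$. Then $P(\Omega^c)\le N^{-100}$. On $\Omega$ we have $\|\alpha_i-\alpha_i^\circ\|_\infty=\tilde O(\sqrt M/N)=\tilde O(N^{-0.52})$.

Let $J\subset[1/\ell,1-1/\ell]$ be a compact interval. An absolutely continuous $b:J\to[0,\ell]$ with $\int_Jb'^2\le\ell^2$ is an *$(h,\delta)$-slope* of a function $H$ on $J$ if
$$|H(t+u)-H(t)-b(t)u|\le\delta\qquad(t\in J,\ |u|\le h).$$
The next lemma shows that the pilot can certify the linearization of $R_{m,n}$, with no assumption on $R$.

**Lemma 2** *On $\Omega$ the following hold.*

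*(a) An $(h,\delta)$-slope of $\tilde R$ on $J$ is an $(h/2,3\delta)$-slope of $R$. If one exists, then $\sup_J|\tilde R-R|\le h$.*

*(b) If $R'\le\ell$ and $\int R''^2\le\ell^2$ on the $2h$-neighbourhood of $J$, then $R'$ is an $(h,\delta)$-slope of $\tilde R$ on $J$.*

*(c) If $b$ is an $(h/2,3\delta)$-slope of $R$ on $J$, then $\sup_J|e-(\alpha_2\circ R-b\alpha_1)|\le4\delta$.*

*Proof* (a) By (1), $R(u)+\tilde\alpha_2(R(u))$ lies between the values of $\tilde R$ at $u+\tilde\alpha_1(u)-1/M$ and at $u+\tilde\alpha_1(u)$. Also $\|\tilde\alpha_i\|_\infty=\tilde O(N^{-0.48})=o(h)$. So for $t\in J$ and $|u-t|\le h/2$,
$$\big|R(u)+\tilde\alpha_2(R(u))-\tilde R(t)-b(t)(u-t+\tilde\alpha_1(u))\big|\le\delta+\ell/M .$$
Taking $u=t$ gives the second claim. Subtracting that case gives first $R(u)-R(t)=\tilde O(h)$ and then, by (4),
$$|R(u)-R(t)-b(t)(u-t)|\le2\delta+\tilde O(\sqrt{h/M})\le3\delta .$$

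(b) The pilot quantiles satisfy $\tilde Q_t=t-\tilde\alpha_1(\tilde Q_t)+O(1/M)$. Hence $\tilde Q_{t+u}-\tilde Q_t=u+\tilde O(\sqrt{h/M})$ for $|u|\le h$. By (1), (4) and Taylor's formula,
$$\tilde R(t+u)-\tilde R(t)=R'(t)u+\tilde O(h^{3/2}+\sqrt{h/M}).$$
The remainder is $\tilde O(N^{-0.705})=o(\delta)$.

(c) Likewise $Q_t-t=-\alpha_1(t)+\tilde O(N^{-3/4})$. So $R(Q_t)-R(t)$ is within $3\delta+\tilde O(N^{-3/4})$ of $-b(t)\alpha_1(t)$. By (4), $\alpha_2(R(Q_t))=\alpha_2(R(t))+\tilde O(N^{-3/4})$. □

We now define the second correction. Let $\mathcal A$ be the event that the pilot contains two disjoint triples of the form $X_i>Y_j>X_k$.

Consider the intervals $J=[i/\ell,j/\ell]$ with $1\le i<j<\ell$. For each, fix a smooth $w=w_J$ with $0\le w\le1$ and $\|w^{(k)}\|_\infty\le C_k\ell^k$, supported in $J$ and equal to $1$ on $[(i+1)/\ell,(j-1)/\ell]$. Call $J$ *accepted* if $\mathcal A$ holds and $\tilde R$ has an $(h,\delta)$-slope $\tilde b$ on $J$ with $\int w^2\tilde b\ge1/\ell$. Choose such a slope and put
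$$v_J=\int w^2\big(\tilde b/n+\tilde b^2/m\big)\ge\frac1{\ell^2N}.$$

Let $\varphi_k(t)=\sqrt2\sin\pi kt$, and let $x_k,s_k,e_k$ be the coefficients of $wR_{m,n}$, $wR$, $we$ in this basis. Starting from $K_0=\lceil\exp\sqrt{\log N}\rceil$, divide the frequencies into consecutive blocks $B=[K_B,K_B+\lceil K_B/\ell\rceil)$. Keep those with $K_B\le N^{0.35}$, and write $x_B=(x_k)_{k\in B}$, and so on. Define
$$V_B=\frac{v_J|B|}{(\pi K_B)^2},\qquad c_B=\min\Big\{1,\frac{V_B}{|x_B|^2}\Big\}\mathbf 1\{|x_B|^2\le\ell V_B\},\qquad\Lambda_J=\sum_Bc_BV_B .$$
Select the accepted interval with the largest $\Lambda_J$, call this value $\Lambda$, and set
$$g_1=-w\sum_Bc_B\sum_{k\in B}x_k\varphi_k .$$
If no interval is accepted, $g_1=0$ and $\Lambda=0$. In all cases
$$\|g_1\|^2\le\sum_Bc_B^2|x_B|^2\le\Lambda\le1 . \tag{5}$$

**Lemma 3** *With probability at least $1-N^{-99}$, for every accepted $J$ and every block,*
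$$|e_B|^2=(1+O(1/\ell))V_B,\qquad|\langle e_B,s_B\rangle|\le\ell^{-2}V_B^{1/2}|s_B| . \tag{6}$$
*On this event $\langle e,g_1\rangle=-(1+O(1/\ell))\Lambda$.*

*Proof* By Lemma 2(a), we need only consider intervals on which $R$ has an $(h/2,3\delta)$-slope $b$ with $\int w^2b\ge1/\ell$. Fix one such $b$ nonrandomly. If $J$ is accepted, then $|\tilde b-b|\le12\delta/h$ on $\Omega$.

Let $\bar R(t)$ be the average of $R$ over $[t-h/2,t+h/2]$. On $J$ we have $|\bar R-R|\le3\delta$ and $|\bar R'-b|\le6\delta/h$. By Lemma 2(c) and (4), on $\Omega$ the process $e$ is within $5\delta$ on $J$ of
$$\mathbb Y=\mathbb B_2\circ\bar R/\sqrt n-b\,\mathbb B_1/\sqrt m .$$
We have
$$d(w\mathbb Y)=w\big(d\mathbb W_2(\bar R)/\sqrt n-b\,d\mathbb W_1/\sqrt m\big)+\text{drift},$$
where the drift has $L^2$ norm $\tilde O(N^{-1/2})$ on $\Omega$. Let $\zeta_k$ be the integral of $\sqrt2\cos\pi kt$ against the martingale part. Integration by parts and Bessel's inequality give
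$$\big|e_B-(\zeta_k/\pi k)_{k\in B}\big|\le\tilde O(N^{-1/2}/K_B)+5\delta=\tilde O(K_0^{-1/2}+N^{-0.025})\,V_B^{1/2}.$$
The last $\tilde O$ factor is smaller than any power of $1/\ell$.

The vector $\zeta_B$ is centred Gaussian with covariances $\int2\cos\pi jt\cos\pi kt\;\nu(t)\,dt$, where $\nu=w^2(\bar R'/n+b^2/m)=\tilde O(1/N)$. Its covariance matrix therefore has norm $\tilde O(1/N)$. By Bessel's inequality its trace is $|B|\int\nu+\tilde O(|B|^{1/2}/N)$. Gaussian concentration now gives, outside probability $\exp(-c\ell)$,
$$|\zeta_B|=\Big(|B|\int\nu\Big)^{1/2}+\tilde O(N^{-1/2}),\qquad\Big|\sum_{k\in B}\frac{\zeta_ks_k}{\pi k}\Big|\le\tilde O(N^{-1/2}/K_B)\,|s_B| .$$
Moreover $\int\nu=(1+\tilde O(\delta/h))v_J$, and $k/K_B=1+O(1/\ell)$ on $B$. A union bound over intervals and blocks proves (6).

If $c_B>0$, then $|s_B|\le|x_B|+|e_B|\le3\sqrt{\ell V_B}$. Hence $\langle e_B,x_B\rangle=(1+O(1/\ell))V_B$, and the last claim follows. □

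The third correction shrinks towards the binormal family. For $\theta\in\Theta$ and $\lambda\in(0,1)$, consider the limit process of Hsieh and Turnbull,
$$Z=\sqrt\lambda\;\mathbb B_2^\circ\circ R_\theta-\sqrt{1-\lambda}\;R_\theta'\,\mathbb B_1^\circ . \tag{7}$$
We have $E\|Z\|^2<\infty$, because $\Phi(1-\Phi)/\Phi'$ is bounded. Let $T_\theta\subset L^2$ be the plane spanned by the partial derivatives of $R_\theta$ in $\theta$. Let $Z_0$ be the conditional expectation of $Z$ given its projection on $T_\theta^\perp$. Write its Karhunen–Loève expansion as
$$Z_0=\sum_{j\ge1}\bar z_j\bar u_j .$$
Here the $\bar z_j$ are independent standard normal variables, the $\bar u_j$ are orthogonal, and $\mu_j=\|\bar u_j\|^2$ is nonincreasing. Put $\mu=\sum_{j\ge1}\mu_j$.

For an estimator $\hat a(y)$ of $a\in\mathbb R^d$ based on $y\sim\mathcal N(a,I_d)$, let $\varrho(a)=E\sum_{j\le d}\mu_j(\hat a_j-a_j)^2$. Define
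$$\kappa_d=\sup\big\{\mu-\varrho(0):\ \hat a\text{ satisfies }\sup_a\varrho(a)\le\mu\big\},\qquad\kappa(\theta,\lambda)=\inf_d\kappa_d . \tag{8}$$

**Lemma 4** *We have $\mu_j\ge cj^{-2}$ for some $c=c(\theta,\lambda)>0$, and*
$$0<\sup_{d\ge3}\frac{(d-2)^2}{\sum_{j\le d}\mu_j^{-1}}\le\kappa(\theta,\lambda)<\mu .$$

*Proof* On $[1/4,3/4]$ the function $R_\theta'$ is bounded above and below, and the covariance of a bridge has eigenvalues of order $j^{-2}$. So the eigenvalues of the covariance of $Z$ are at least $cj^{-2}$. Since $Z-Z_0\in T_\theta$, the number $\mu_j$ is at least the $(j+2)$th of them.

Averaging over the last coordinate shows that $\kappa_{d+1}\le\kappa_d$. Let $\Pi=\sum_{j\le d}y_j^2/\mu_j$. Following Berger (1976), take $\hat a_j=y_j-(d-2)y_j/(\mu_j\Pi)$ for $j\le d$, and $\hat a_j=y_j$ in any further coordinates. By the identity of Stein (1981), this improves on $y$ by $(d-2)^2E(1/\Pi)$. Jensen's inequality at $a=0$ gives the lower bound.

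If $\kappa_1=\mu$, some estimators with $\varrho\le\mu$ converge to $0$ almost everywhere. Fatou's lemma then gives $\mu_1a^2\le\mu$ for all $a$, which is impossible. □

We next approach $\kappa$ by rules whose gain has a margin large enough to absorb approximation errors.

**Lemma 5** *Let $p=3000$ and $0<r<\kappa(\theta_0,\lambda_0)$. There exist*

- *a closed ball $U\subset\Theta\times(0,1)$ centred at $(\theta_0,\lambda_0)$ and a compact interval $J\subset(0,1)$,*
- *functions $u_j,\psi_j$, $j\le d$, in a fixed finite-dimensional subspace of $C_c^\infty(J)$, the $\psi_j$ depending continuously on $(\theta,\lambda)\in U$,*
- *Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ and $\chi:\mathbb R^d\to(0,1]$, and constants $c\in(0,1)$ and $C$,*

*such that the following hold for all $(\theta,\lambda)\in U$.*

*(i) $|\nabla\log\chi|\le C$, $\ |\nabla f|\le C\chi$ and $|f|\le C\chi^{1-1/(2p)}$.*

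*(ii) $\psi_j\perp T_\theta$, and $z=(\langle Z,\psi_j\rangle)_{j\le d}$ is standard normal.*

*(iii) With $\Psi(y)=\sum f_j(y)u_j$, for every $a\in\mathbb R^d$,*
$$E\big[2\langle Z,\Psi(a+z)\rangle+(1+c)\|\Psi(a+z)\|^2+c\chi(a+z)\big]\le-r\,\mathbf 1\{|a|\le c\}.$$

*Proof* Work first at $(\theta_0,\lambda_0)$. Fix $r'\in(r,\kappa)$ and a small $\varepsilon>0$. By Lemma 4 the tails $\nu_k=\sum_{j>k}\mu_j$ do not decay geometrically, so $\liminf\mu_{k+1}/\nu_k=0$. We can therefore choose $k<d$ such that $\nu=\mu_{k+1}+\dots+\mu_d$ satisfies
$$\nu\ge(1-\varepsilon)\nu_k,\qquad\nu_k\le\varepsilon,\qquad\mu_{k+1}\le\varepsilon^3\nu/(4p).$$
For a map $f$ of a Euclidean space into itself and standard normal $z$, put
$$\mathcal G_f(a)=-E\sum_j\mu_j\big(2z_jf_j(a+z)+f_j(a+z)^2\big).$$
By (8), there is $f^0=\hat a-y$ on $\mathbb R^k$ with $\mathcal G_{f^0}\ge-\nu_k$ and $\mathcal G_{f^0}(0)\ge r'-\nu_k$.

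We regularize $f^0$. The moment $E|f^0(a+z)|^2$ is bounded in $a$. Shifting $a$ by plus or minus a coordinate vector shows that $E[|f^0(a+z)|^2|z|]$ is bounded too. Let $\zeta\in C_c^\infty$ with $0\le\zeta\le1=\zeta(0)$. Multiplying $f^0$ by $\zeta(\cdot/s)$ then gives a gain of at least $\zeta(a/s)\mathcal G_{f^0}(a)-O(1/s)$, uniformly in $a$. The product lies in $L^2(dy)$, and a close $L^2$ approximation by a $C_c^\infty$ map changes the gain uniformly little. Finally multiply by $1-5\varepsilon$, using $\mathcal G_{cf}\ge c\,\mathcal G_f$ for $c\in[0,1]$. We obtain $f^0\in C_c^\infty$ with
$$\mathcal G_{f^0}\ge-(1-3\varepsilon)\nu,\qquad\mathcal G_{f^0}(0)\ge r'-O(\varepsilon).$$

Now put $\Pi(y)=\sum_{k<j\le d}\mu_jy_j^2$ and
$$\chi=\min\big\{1,((1+\varepsilon)\nu/\Pi)^p\big\},\qquad f(y)=\chi(y)\big(f^0(y_1,\dots,y_k),-y_{k+1},\dots,-y_d\big).$$
Direct differentiation gives (i). Since $\chi\le1$ and $\chi$ does not involve the first $k$ coordinates, these contribute at least $\mathcal G_{f^0}E\chi$ to $\mathcal G_f$. By Stein's identity, the other coordinates contribute the mean of
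$$2\nu\chi+2\sum_{j>k}\mu_jy_j\partial_j\chi-\chi^2\Pi\ \ge\ \chi\big(2\nu-4p\mu_{k+1}-(1+\varepsilon)\nu\big)\ \ge\ (1-2\varepsilon)\nu\chi .$$
Thus $\mathcal G_f(a)\ge\varepsilon\nu E\chi(a+z)$. Chebyshev's inequality gives $E\chi(z)\ge1-\varepsilon$, so $\mathcal G_f(0)>r$ for small $\varepsilon$.

Each $\bar z_j$ is an $L^2$ limit of variables $\langle Z,\psi\rangle$ with $\psi\in C_c^\infty(0,1)\cap T_{\theta_0}^\perp$. Choose close approximants $\psi_j$ of this kind, and $u_j\in C_c^\infty(0,1)$ close to $\bar u_j$. For $(\theta,\lambda)$ in a small ball, subtract small multiples of two fixed test functions to make $\psi_j\perp T_\theta$. Then orthonormalize with respect to the covariance of $Z$. This gives (ii).

By Stein's identity, the first two terms in (iii) have mean
$$2\sum_{i,j}\operatorname{Cov}(\langle Z,u_i\rangle,z_j)\,E\partial_jf_i+(1+c)\sum_{i,j}\langle u_i,u_j\rangle\,Ef_if_j .$$
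Both coefficient matrices can be made arbitrarily close to $\operatorname{diag}(\mu_j)$, and $|\nabla f|+|f|^2=O(\chi)$. So this mean differs from $-\mathcal G_f(a)$ by an arbitrarily small multiple of $E\chi(a+z)$. Since $\mathcal G_f$ is continuous, (iii) holds for small $c$. □

Call the objects in Lemma 5 a *rule of value $r$*. For each rational $r>0$, countably many rules of value $r$ have balls whose interiors cover $\{\kappa>r\}$, by Lindelöf's theorem. Enumerate all these rules.

Rule $i$ is *available* when $N\ge N_i$. We take $N_i\uparrow\infty$ so fast that, for $N\ge N_i$, its interval lies in $[1/\ell,1-1/\ell]$ and the finitely many constants below that depend only on the rule, including $1/c$, are at most $\log N$. These constants are thereby absorbed in $\tilde O$.

Let $\lambda_N=m/(m+n)$. An available rule *passes* if $\mathcal A$ holds and there is $\tilde\theta$ such that

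- $(\tilde\theta,\lambda_N)\in U$ and $\sup_J|\tilde R-R_{\tilde\theta}|\le h$;
- $R'_{\tilde\theta}$ is an $(h,\delta)$-slope of $\tilde R$ on $J$.

Select a passing rule of largest value $\tilde r$, together with such a $\tilde\theta$. With $\psi_j$ taken at $(\tilde\theta,\lambda_N)$, put
$$g_2=\tau\Psi(y),\qquad y_j=\tau^{-1}\langle R_{m,n}-R_{\tilde\theta},\psi_j\rangle .$$
If no rule passes, $g_2=0$ and $\tilde r=0$. In all cases $\|g_2\|\le1$.

**Lemma 6** *For all continuous $F,G$,*
$$E\big[2\langle e,g_2\rangle+(1+1/\ell)^2\|g_2\|^2\big]\le N^{-30}-\tau^2E[\tilde r\,\mathbf 1_\Omega]\,\mathbf 1\{R\text{ is binormal}\}.$$

*Proof* Suppose a rule is selected, and let $Z$ be the process (7) at $(\tilde\theta,\lambda_N)$. The rule, $\tilde\theta$ and the numbers $a_j=\tau^{-1}\langle R-R_{\tilde\theta},\psi_j\rangle$ depend only on the pilot. The bridges in (7) are independent of the pilot. So Lemma 5(iii) holds conditionally on the pilot.

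On $\Omega$, Lemma 2(a) gives $\sup_J|R-R_{\tilde\theta}|\le2h$. By Lemma 2(a,c) and (4), on $J$,
$$e=\alpha_2\circ R_{\tilde\theta}-R'_{\tilde\theta}\alpha_1+O(\delta)=\tau Z+\tilde O(N^{-0.52}).$$
Hence $e/\tau-Z$ and $y-(a+z)$ are $\tilde O(N^{-0.01})$, while $Z=\tilde O(1)$ on $J$. By Lemma 5(i), with $\chi=\chi(a+z)$,
$$\frac{2\langle e,g_2\rangle+(1+c)\|g_2\|^2}{\tau^2}=2\langle Z,\Psi(a+z)\rangle+(1+c)\|\Psi(a+z)\|^2+\tilde O(N^{-0.01})\,\chi^{1-1/(2p)} .$$
If $\chi\ge N^{-30}$, then $\chi^{-1/(2p)}\le N^{0.005}$ and the last term is at most $c\chi$. Otherwise it is at most $N^{-30}$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes less than $N^{-40}$ to the expectations. Since $(1+1/\ell)^2\le1+c$, the left side of the lemma is at most
$$N^{-30}-\tau^2E[\tilde r\,\mathbf 1\{|a|\le c\}].$$

If $R=R_\theta$, then on $\Omega$, applying $\Phi^{-1}$ at the two ends of $J$ gives $|\theta-\tilde\theta|=\tilde O(h)$. Since $\psi_j\perp T_{\tilde\theta}$, Taylor's formula gives $|a|=\tilde O(h^2/\tau)\le c$. □

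Define $R^*_{m,n}$ as the increasing rearrangement of $R_{m,n}+g_0+g_1+g_2$, truncated to $[0,1]$. It is continuous and nondecreasing, and depends only on the ranks. Neither rearrangement nor truncation increases the $L^2$ distance to $R$ (Chernozhukov et al. 2009).

For an integer $\beta\ge2$ and $L>0$, let $\mathcal W(\beta,L)$ consist of the ROC curves in the Sobolev space $H^\beta(0,1)$ with $R(0+)=0$, $R(1-)=1$ and $\|R^{(\beta)}\|\le L$. Define $K$ and $\Gamma$ by
$$(\pi K)^{2\beta-1}=\frac{\pi(\beta-1)(2\beta-1)L^2}{\beta\tau^2},\qquad\Gamma(\beta,L)=\frac{\beta}{\beta-1}\cdot\frac{\tau^2}{\pi^2K}. \tag{9}$$
Thus $\Gamma$ has order $N^{-2\beta/(2\beta-1)}$. Let $\mathcal B_N(\theta)=\{R_{\theta'}:|\theta'-\theta|\le1/\log N\}$. The lemmas combine to give our main result.

**Theorem 1** *(a) For all $m\ge3$, $n\ge1$ and continuous $F,G$ we have $\Delta(R^*_{m,n})\ge0$. The inequality is strict unless $R$ is constant on $(0,1)$.*

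*Moreover, let $N\to\infty$ with $\max\{m,n\}\le N^2$, and let $\beta\ge2$ be an integer.*

*(b) For every $L>0$, $\ \Delta(R^*_{m,n},\mathcal W(\beta,L))\ge(1+o(1))\,\Gamma(\beta,L)$.*

*(c) If a fixed curve $R$ is nonconstant and of class $H^\beta$ on some open interval $I\subset(0,1)$, then $N^{2\beta/(2\beta-1)}\Delta(R^*_{m,n})\to\infty$.*

*(d) If $\lambda_N\to\lambda\in(0,1)$, then $\Delta(R^*_{m,n},\mathcal B_N(\theta))\ge(\kappa(\theta,\lambda)+o(1))\,\tau^2$ for every $\theta\in\Theta$.*

*Proof* (a) If $N<N_0$ or $\max\{m,n\}>N^2$, this follows from Lemma 1. Otherwise, (5) and integration by parts give
$$|\langle g_1,g_2\rangle|\le\Lambda^{1/2}\,\frac{\|(wg_2)'\|}{\pi K_0}\le\frac{\Lambda^{1/2}\|g_2\|}{\ell},$$
because $g_2$ lies in the finite-dimensional space of its rule. Using $\|u+v\|^2\le(1+\ell)\|u\|^2+(1+1/\ell)\|v\|^2$, we obtain
$$\|R^*_{m,n}-R\|^2-\|e\|^2\le2\langle e,g_0\rangle+(1+\ell)\|g_0\|^2+\Xi,$$
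where
$$\Xi=2\langle e,g_1+g_2\rangle+(1+1/\ell)^2(\Lambda+\|g_2\|^2).$$
By Lemmas 3 and 6,
$$E\Xi\le2N^{-30}-(1-O(1/\ell))E\Lambda-\tau^2E[\tilde r\,\mathbf 1_\Omega]\,\mathbf 1\{R\text{ is binormal}\}. \tag{10}$$
On the other hand, $\Xi\le12\cdot\mathbf 1_{\mathcal A}$ and $P(\mathcal A)\le N^6q^2$. Therefore
$$E\Xi\le\min\{2N^{-30},12N^6q^2\}\le5N^{-12}q .$$
Lemma 1 supplies a gain of at least $c_0q/(\ell N^3)$. For $N\ge N_0$ and $q>0$ this is strictly larger. This proves (a). It also shows that $\Delta(R^*_{m,n})\ge-E\Xi$, so we may use (10) below.

(b) Let $J$ be accepted and let (6) hold. Then $|x_B|^2=(1+O(1/\ell))(V_B+|s_B|^2)$. We claim that for $u\in\{0\}\cup[4/\ell,1]$,
$$(1+O(1/\ell))\,c_BV_B\ge(2u-u^2)V_B-u^2|s_B|^2 .$$
If $|s_B|^2\le\ell V_B/2$, this holds because the right side is at most $V_B^2/(V_B+|s_B|^2)$. Otherwise the right side is nonpositive.

Let $K$ be any number of order $N^{1/(2\beta-1)}$. Take $u=\min\{1,(K_B/K)^\beta\}$, replaced by $0$ when it is below $4/\ell$. Summing over blocks and passing to a Riemann integral gives
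$$(1+o(1))\Lambda\ge(1+o(1))\frac{2\beta^2}{(\beta-1)(2\beta-1)}\cdot\frac{v_J}{\pi^2K}-\frac{E_J}{(\pi K)^{2\beta}},\qquad E_J=\sum_{k\ge K_0}(\pi k)^{2\beta}s_k^2 . \tag{11}$$
Up to sign, the $(\pi k)^\beta s_k$ are the sine or cosine coefficients of $(wR)^{(\beta)}$. If the $H^\beta(J)$ norm of $R$ is bounded, the derivative of $(wR)^{(\beta)}-wR^{(\beta)}$ has norm at most a power of $\ell$. Hence $E_J^{1/2}$ is, up to $o(1)$, the norm of the part of $wR^{(\beta)}$ at frequencies $k\ge K_0$.

On $\mathcal W(\beta,L)$ the $H^\beta$ norm is bounded, so $R'$ is bounded and $q$ is bounded below. Thus $P(\mathcal A)\to1$ uniformly. By Lemma 2(b), $J=[1/\ell,1-1/\ell]$ is accepted with probability tending uniformly to one, and then $\tilde b=R'+O(\delta/h)$. Since $\int R'=1\le\int R'^2$, we get $v_J\ge(1-o(1))\tau^2$. Also $E_J\le L^2+o(1)$. With $K$ from (9), the right side of (11) is at least $(1+o(1))\Gamma$. Now use (10).

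(c) Take the largest grid interval $J$ whose $2h$-neighbourhood lies in $I$. With probability tending to one it is accepted and $v_J\ge c/N$. Since $wR^{(\beta)}$ converges in $L^2$, we have $E_J\to0$. Apply (11) with $K=\varepsilon N^{1/(2\beta-1)}$ and let $\varepsilon\downarrow0$.

(d) Let the true curve be $R_{\theta_N}$ with $\theta_N\to\theta$, and let $r\in(0,\kappa(\theta,\lambda))$ be rational. Some rule of value $r$ has $(\theta,\lambda)$ in the interior of its ball. For large $N$, Lemma 2(a,b) shows that this rule passes on $\Omega\cap\mathcal A$, with $\tilde\theta=\theta_N$. So $\tilde r\ge r$ with probability tending to one. Use (10) and let $r\uparrow\kappa$. □

## 3 Comparison with other estimators

We now show that the constants in Theorem 1(b,d) cannot be improved. For locally absolutely continuous $H$ put $\mathcal J(H)=\int t(1-t)H'(t)^2\,dt$.

**Lemma 7** *Uniformly over curves with $\|R'\|_\infty+\|R''\|$ bounded,*
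$$E\|e\|^2=\frac1n\int R(1-R)+\frac1m\mathcal J(R)+O(m^{-3/2}).$$
*If the true curve $R_N$ converges pointwise to $R$, with $\mathcal J(R)<\infty$ and $\mathcal J(R_N-R)\to0$, the same formula holds with remainder $o(\tau^2)$.*

*Proof* Condition on the $\xi_i$ in (1). Since $Q_t$ is uniform when $t$ is uniform,
$$E\|e\|^2=\frac1n\int R(1-R)+\mathcal E_m(R),\qquad\mathcal E_m(H)=E\int(H(Q_t)-H(t))^2dt .$$
We have $E(Q_t-t)^2=t(1-t)/m+O(m^{-2})$. The remainder $H(Q_t)-H(t)-H'(t)(Q_t-t)$ has squared norm at most $2\|H''\|^2\sup_t|Q_t-t|^4$. Its mean is $O(m^{-2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. This proves the first claim, and shows that $m\mathcal E_m(H)\to\mathcal J(H)$ for smooth $H$.

For nondecreasing absolutely continuous $H$, Theorem 5.1 of Bobkov and Ledoux (2019), written in terms of quantile functions, states that $\mathcal E_m(H)\le2\mathcal J(H)/(m+1)$. Splitting $H'$ into positive and negative parts gives $m\mathcal E_m\le4\mathcal J$ in general. Both $\mathcal E_m^{1/2}$ and $\mathcal J^{1/2}$ are seminorms, and smooth functions are dense for the latter. The second claim follows. □

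**Theorem 2** *Let $S=S_{m,n}$ be any estimators, not necessarily based on ranks, and let $N\to\infty$.*

*(a) For every integer $\beta\ge2$ and $L>0$, $\ \Delta(S,\mathcal W(\beta,L))\le(1+o(1))\,\Gamma(\beta,L)$.*

*(b) If the estimators are safe and $\lambda_N\to\lambda\in(0,1)$, then $\Delta(S,\mathcal B_N(\theta))\le(\kappa(\theta,\lambda)+o(1))\,\tau^2$ for every $\theta\in\Theta$.*

*Proof* Let $A$ and $B$ denote the distribution functions of $-X$ and $-Y$. In the models used below, $R=B\circ A^{-1}$.

(a) We may assume $0\le S\le1$. Write $\lambda=\lambda_N$, take $K$ from (9), and on $[0,1]$ put
$$H=\sum_{k<K}c_k\varphi_k,\qquad A(x)=x-(1-\lambda)H(x),\qquad B(x)=x+\lambda H(x).$$
With $x_t=A^{-1}(t)$ we have
$$R(t)=t+H(x_t),\qquad\frac{\partial R(t)}{\partial c_k}=\frac{\varphi_k}{A'}(x_t),\qquad R''(t)=\frac{H''}{A'^3}(x_t).$$
Fix $\varepsilon\in(0,1/2)$ and set
$$\sigma_k=\frac{\tau}{\pi k},\qquad u_k=\max\{(k/K)^\beta,K^{-3/2}\},\qquad\nu_k^2=(1-\varepsilon)\sigma_k^2(1/u_k-1).$$
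Let the $c_k/\nu_k$ be independent, with a fixed symmetric, compactly supported $C^1$ density of variance one and Fisher information at most $1+\varepsilon$. Call the joint prior density $\varpi$.

We first check that the prior concentrates on the class. Since $\tau\asymp K^{1/2-\beta}$, on the support of $\varpi$ the derivatives of $H$ of order below $\beta$ are uniformly $O(K^{-1/2}\log K)$. Hence $A$ and $B$ are increasing, and $\|R^{(\beta)}\|\le(1+o(1))\|H^{(\beta)}\|+o(1)$. The quantity $\|H^{(\beta)}\|^2$ is a sum of fewer than $K$ independent terms of size $O(1/K)$, with total mean at most $(1-\varepsilon+o(1))L^2$. By Hoeffding's inequality, $R\in\mathcal W(\beta,L)$ outside prior probability $\exp(-cK)$. It is therefore enough to bound the prior mean of $\Delta(S)$.

We have $EH=0$ and
$$\sup_xEH'(x)^2\le2\tau^2\sum_{k<K}1/u_k=O(K^{-5/4}). \tag{12}$$
The two integrals in Lemma 7 equal $\int B(1-B)A'$ and $\int A(1-A)B'^2/A'$. Each is $1/6$, plus a term linear in $H$, plus $O(\|H'\|^2)$. So the prior mean of $E\|e\|^2$ is
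$$\tau^2/6+o(\tau^2/K)=\sum_{k\ge1}\sigma_k^2+o(\tau^2/K). \tag{13}$$

For $S$ we use the van Trees argument (Gill and Levit 1995) with the vector field $V_t=(\sigma_k^2(1-u_k)\varphi_k(x_t))_{k<K}$. Let $\mathsf p$ be the joint density of $c$ and the data, and $\mathcal I$ the Fisher information matrix. Integration by parts gives $E[(S(t)-R(t))\operatorname{div}(\mathsf pV_t)/\mathsf p]=E[V_t\cdot\nabla R(t)]$. Hence
$$E(S(t)-R(t))^2\ge E\big[2V_t\cdot\nabla R(t)-V_t^\top\mathcal IV_t-(V_t\cdot\nabla\log\varpi+\operatorname{div}V_t)^2\big].$$
We integrate the three terms over $t$, using $dt=A'(x)\,dx$.

The first gives exactly $2\sum\sigma_k^2(1-u_k)$.

The second gives
$$\tau^{-2}\iint\Big(\sum_k\sigma_k^2(1-u_k)\varphi_k(x)\varphi_k'(y)\Big)^2E\Big[A'(x)\Big(\frac{1-\lambda}{A'(y)}+\frac\lambda{B'(y)}\Big)\Big]dx\,dy .$$
By (12) the expectation here is $1+O(K^{-5/4})$. So this term is $\sum\sigma_k^2(1-u_k)^2+o(\tau^2/K)$.

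In the third, $\operatorname{div}V_t=O(\tau^2\log K)$ and $\|A'\|_\infty\to1$. By orthonormality it is at most $\frac{1+\varepsilon}{1-\varepsilon}\sum\sigma_k^2u_k(1-u_k)+o(\tau^2/K)$.

Thus the Bayes risk of $S$ is at least $\sum_{k<K}\sigma_k^2(1-u_k)-(O(\varepsilon)+o(1))\tau^2/K$. Subtract this from (13) and note that
$$\sum_{k<K}\sigma_k^2u_k+\sum_{k\ge K}\sigma_k^2=(1+o(1))\,\Gamma(\beta,L).$$
Letting $\varepsilon\downarrow0$ proves (a).

(b) Take $A=\Phi$ and $B=B_\theta$, where $B_\theta(x)=\Phi(\theta_1+\theta_2x)$. Let $\mathcal H$ be the Hilbert space of pairs $v=(v_A,v_B)$ of absolutely continuous functions vanishing at $\pm\infty$, with
$$|v|^2=\frac1{1-\lambda}\int\frac{v_A'^2}{A'}+\frac1\lambda\int\frac{v_B'^2}{B'} .$$
Define $D:\mathcal H\to L^2$ by $Dv=(v_B-v_AB'/A')\circ A^{-1}$. The space $\mathcal H$ is the Cameron–Martin space of the two scaled bridges in (7). So $Z$ has the law of $D$ applied to an isonormal process $W$ on $\mathcal H$.

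Let $\mathcal M=D^{-1}(T_\theta)$. The closure of $D^*(T_\theta^\perp)$ is $\mathcal M^\perp$, so $Z_0$ corresponds to the part of $W$ in $\mathcal M^\perp$. Hence there are orthonormal $v_j\in\mathcal M^\perp$ with $Dv_j=\bar u_j$, and an orthonormal basis $(o_i)$ of $\mathcal M$ satisfies
$$\sum_i\|Do_i\|^2=E\|Z\|^2-\mu . \tag{14}$$

We use two kinds of local alternatives.

1. The pairs $(A+\tau v_A,B+\tau v_B)$ with $v_A,v_B\in C_c^\infty$. Their directions $v$ are dense in $\mathcal H$.
2. The pairs $(A,B_{\theta+\tau u})$ composed with $x\mapsto x+\tau\phi(x)$, where $\phi\in C_c^\infty$ and $u\in\mathbb R^2$. Their ROC curve is $R_{\theta+\tau u}$, and their direction is $v=(\phi A',\ \phi B'+u\cdot\nabla_\theta B_\theta)$.

The directions of the second kind are dense in $\mathcal M$. Indeed, every element of $\ker D$ has the form $(\phi A',\phi B')$. By Hermite expansion its squared norm is equivalent to $\int(\phi^2+\phi'^2)(A'+B')$, and $C_c^\infty$ is dense for that norm.

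Both kinds of alternatives are differentiable in quadratic mean. Their curves satisfy $\tau^{-1}(R_N-R_\theta)\to Dv$ in $L^2$ and $\mathcal J(R_N-R_\theta)\to0$. For the second kind, the last statement again uses the boundedness of $\Phi(1-\Phi)/\Phi'$. By Lemma 7, $\tau^{-2}E\|e\|^2\to E\|Z\|^2$ along each of them.

Pass to a subsequence on which $\tau^{-2}\Delta(S,\mathcal B_N(\theta))$ tends to its upper limit $r$. By safety, the coordinates of $\tau^{-1}(S-R_\theta)$ in an orthonormal basis are tight under $(A,B)$. Along a further subsequence they converge jointly with the normalized score sums to a pair $(S_\infty,W)$. Put
$$\rho(v)=E\big[\|S_\infty-Dv\|^2\exp(W(v)-|v|^2/2)\big].$$
Local asymptotic normality, Le Cam's third lemma (van der Vaart 1998, Chaps. 6–7) and Fatou's lemma bound $\rho(v)$ by the lower limit of the normalized risk along the corresponding alternative. The function $\rho$ is lower semicontinuous, again by Fatou's lemma. By density,
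$$\rho\le E\|Z\|^2\ \text{ on }\mathcal H,\qquad\rho\le E\|Z\|^2-r\ \text{ on }\mathcal M . \tag{15}$$

Fix $d$, and let $v=\sum_{i\le k}b_io_i+\sum_{j\le d}a_jv_j$ with the prior $b\sim\mathcal N(0,kI_k)$. Whatever $a$ is, the posterior of $b$ is normal, with means $\hat b_i=\frac k{k+1}W(o_i)$ and covariance $\frac k{k+1}I_k$. With $S'=S_\infty-\sum\hat b_iDo_i$, the prior mean of $\rho$ is therefore
$$\frac k{k+1}\sum_{i\le k}\|Do_i\|^2+E_a\Big\|S'-\sum_{j\le d}a_j\bar u_j\Big\|^2 .$$
In this mixture model, $y=(W(v_j))_{j\le d}\sim\mathcal N(a,I_d)$ is sufficient for $a$. Set $\hat a_j=E(\langle S',\bar u_j\rangle\mid y)/\mu_j$. By (14), (15) and Jensen's inequality, this estimator satisfies
$$\sup_a\varrho(a)\le\mu+\varepsilon_k,\qquad\varrho(0)\le\mu-r+\varepsilon_k,\qquad\varepsilon_k\to0 .$$
The estimator $y$ has constant risk strictly below $\mu$. Mixing $\hat a$ with $y$, with a weight on $y$ that tends to zero, enforces the constraint in (8). Hence $r\le\kappa_d$ for every $d$. □

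## 4 Concluding remarks

Under the sample size conditions of Theorems 1 and 2, we have determined what it costs never to do worse than the empirical ROC curve. On Sobolev balls it costs nothing, even in the constant. By Theorem 1(c), the gain is of larger order than the kernel gain $N^{-4/3}$ at every fixed curve that is nonconstant and twice continuously differentiable on some interval.

In the binormal model there is a cost. By (14), the information bound there corresponds to a gain of $\mu\tau^2$, and $\kappa<\mu$ by Lemma 4. So a safe estimator cannot be semiparametrically efficient in the local minimax sense. It can, however, gain as much as the Gaussian limit problem permits. For example, when $F=G$ we have $\mu_j\ge(\pi(j+2))^{-2}$, and Lemma 4 with $d=11$ gives $\kappa\ge81/(814\pi^2)$. This is more than 6% of the limiting normalized MISE $1/6$ of the empirical curve.

The estimator $R^*_{m,n}$ is not a practical recommendation. The thresholds $N_0,N_1,\dots$ are very large and not explicit, and the rules of Lemma 5 come from an existence argument. Below $N_0$ only the small correction $g_0$ acts. The dependence on the order of the observations can be removed by averaging over permutations within each sample, which does not increase the risk.

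It remains open to compute $\kappa$, to find a safe estimator with a substantial proved gain at clinical sample sizes, and to decide whether the same phenomena occur under the supremum loss.
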